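# Minimizing a Fixed Polynomial over the Integer Points of a Polygon: Hardness Begins in Degree Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a quartic over the integer points of a bounded polygon is NP-hard, but the known reduction stores the instance in the coefficients of the objective. We ask what happens when the objective is fixed, or has small coefficients, and only the polygon is given in binary. Every bivariate polynomial of degree at most five can be minimized in time polynomial in the magnitude of its coefficients and the encoding size of the polygon. In contrast, the single sextic $(x^3-y^2)^2$ is NP-hard to minimize over rectangles. Up to degree seven we classify every bivariate polynomial as tractable or NP-hard in this sense. The algorithm works in any fixed degree if the leading form has no real linear factor of multiplicity four or more. In three variables, a single quartic is already NP-hard.

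## 1. Introduction

We study the problem

$$\min\{f(\mathbf x):\mathbf x\in P\cap\mathbb Z^n\},\tag{1}$$

where $f$ is a polynomial with integer coefficients and $P$ is a **bounded** rational polyhedron. The dimension $n$ and the degree $d$ are constants. We write $\langle P\rangle$ for the binary encoding size of $P$, and $H\ge2$ for a bound on the absolute values of the coefficients of $f$.

When $f$ is encoded in binary, the complexity of (1) is known degree by degree. Lenstra [14] solved the linear case. In the plane, Del Pia and Weismantel [7] solved the quadratic case, and Del Pia, Hildebrand, Weismantel and Zemmer [6, 11] the cubic and homogeneous cases. Ari and Hildebrand recently obtained polynomial time for quadratics [1] and cubics (see [2, Section 1]) in every fixed dimension. Wei obtained the quadratic result independently (see [17]).

On the negative side, De Loera, Hemmecke, Köppe and Weismantel [5] showed that (1) is NP-hard for $n=2$, $d=4$. They minimize $(x^2-A-By)^2$ over a rectangle. This decides the following problem, which is NP-complete by Manders and Adleman [15].

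> **(QC)** Given positive integers $A,B,C$, is there an integer $t$ with $1\le t\le C$ and $t^2\equiv A\pmod B$?

In [11] this quartic, whose gradient vanishes along a parabola, is contrasted with the tractable objectives. The parabola is not the whole explanation, since (QC) is trivial for fixed $B$. We therefore ask:

*Is there one bivariate polynomial for which (1) is NP-hard when $P$ is the only input? If so, what is the least possible degree, and which polynomials attain it?*

We call $f$ *NP-hard* if (1) is NP-hard with this fixed $f$. We call an algorithm *pseudo-polynomial* if it runs in time $(H\langle P\rangle)^{O(1)}$. The polygon remains encoded in binary, so such an algorithm is polynomial for each fixed $f$.

### Main results

**Definition 1.1.** Let $f\in\mathbb Z[x,y]$. For all large $x$, the strict local minimizers of $y\mapsto f(x,y)$ are given by finitely many semialgebraic functions $\gamma(x)$. These are the *valleys* of $f$. We say that $f$ is of *Hall type* if, after a change of variables in $GL_2(\mathbb Z)$, it has a valley with

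$$\gamma(x)\sim c\,x^{3/2}\quad(c\neq0),\qquad f(x,\gamma(x))=O\big(f_{yy}(x,\gamma(x))\big)\qquad(x\to+\infty).$$

The name refers to Hall's problem on small values of $|x^3-y^2|$; see [8].

**Theorem 1.2.** *Let $f\in\mathbb Z[x,y]$ have degree at most seven.*

1. *If $f$ is not of Hall type, then (1) can be solved in pseudo-polynomial time.*
2. *If $f$ is of Hall type, then $f$ is NP-hard, even over parallelograms.*
3. *No polynomial of degree at most five is of Hall type. A sextic is of Hall type if and only if, after a change of variables in $GL_2(\mathbb Z)$,*
$$f=\lambda g^2+h,$$
*where $\lambda>0$ is rational, $g$ and $h$ are rational linear combinations of $1,x,y,x^2,xy,x^3,y^2$, and both $x^3$ and $y^2$ occur in $g$.*

The boundary depends on lower-order terms. For example, $(x^3-y^2)^2+x^3$ is NP-hard, while $(x^3-y^2)^2+x^2y$ can be minimized in polynomial time. Both parts of the argument also give results in higher degree.

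**Theorem 1.3.** *For $n=2$ and any fixed degree, (1) can be solved in pseudo-polynomial time if the highest-degree homogeneous part of $f$ has no real linear factor of multiplicity at least four.*

**Theorem 1.4.** *Let $p\ge q\ge1$ be integers. The polynomial $(x^p-y^q)^2$ is NP-hard over rectangles if $q\nmid p$, and can be minimized over bounded polygons in polynomial time if $q\mid p$. In three variables, $(x^2-yz)^2$ is NP-hard over boxes.*

The classification of (1) by degree becomes the following. Entries in bold are proved here.

| | coefficients of $f$ in binary | coefficients of $f$ in unary |
|---|---|---|
| $n$ fixed, $d\le3$ | P | P |
| $n=2$, $d=4,5$ | NP-hard | **P** |
| $n=2$, $d=6$ | NP-hard | **NP-hard for a single $f$** |
| $n\ge3$, $d=4$ | NP-hard | **NP-hard for a single $f$** |

The proofs compare how fast $f$ changes along a valley and across it, measured on a parallelogram of area about one that fits the valley. If the change along the valley is at least comparable to the change across it, sublevel sets widen quickly enough for a flatness argument. Otherwise they can be long, thin, curved bands. If such a band grows like a non-integer power of $x$, its curvature drifts, and the position of $P$ alone can select any instance of (QC).

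Several ingredients are borrowed. Section 2 applies the convex set operator and the division technique of [6]. Cutting a curve into arcs with nearly rational slopes is classical [12], and Elkies [8] uses linear approximation and lattice reduction to search for small $|x^3-y^2|$. Our treatment of rational valleys follows the idea of Runge [16]. Lemma 5.1 is a constructive relative of arguments that find polynomial patterns in sequences such as $\lfloor n^c\rfloor$ [9].

## 2. Tools

We call a set, function or number *definable* if it is given by a first-order formula over $\mathbb R$ with integer coefficients, in which the number of variables, the number of polynomials and their degrees are bounded in terms of $d$. Quantifiers in such a formula can be eliminated in polynomial time, and the bit size of the coefficients grows by at most a constant factor [3, Chapter 14]. We use two consequences.

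**(A)** A definable subset of $\mathbb R$ is a union of $O(1)$ points and intervals, computable in polynomial time. Definable numbers can be compared, rounded and approximated in polynomial time.

**(B)** A number definable from the coefficients of $f$ alone is a root of a nonzero integer polynomial of bounded degree with coefficients at most $H^{O(1)}$ in absolute value. So its absolute value is at most $H^{O(1)}$, and so is its denominator if it is rational. In particular, a property of a real number $K$ that is definable in this way and holds for all large $K$ holds for a computable integer $K=H^{O(1)}$.

To *search* a set means to find an integer point in it or to decide that there is none.

**Theorem 2.1 (Convex set operator [6]).** *For a bounded rational polygon $Q$ and a definable convex set $\mathcal C$, the sets $Q\cap\mathcal C$ and $Q\setminus\mathcal C$ can be searched in polynomial time.*

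The first assertion is due to Khachiyan and Porkolab [13]. The second follows by enumerating the vertices of the integer hull of $Q$ [4, 10].

For $S\subseteq\mathbb R^2$ and a non-vertical line $L$, let $S_L$ be the union of all vertical segments, including single points, that lie in $S$ and meet $L$.

**Lemma 2.2.** *If $S$ is compact and definable and $L$ is rational, then $S_L$ can be searched in polynomial time.*

*Proof.* Let $L$ be the graph of $\ell$. By symmetry we consider the part of $S_L$ on or above $L$. It is described by $(x,\ell(x))\in S$ and $\ell(x)\le y\le\beta(x)$, where
$$\beta(x)=\max\{y\ge\ell(x):\{x\}\times[\ell(x),y]\subseteq S\}.$$
The function $\beta$ is definable. By (A), the integers in its domain are covered by $O(1)$ closed intervals with integer endpoints, on each of which $\beta$ is defined and is concave or convex. Over an interval of the first kind the region is convex. Over one of the second kind it is a trapezoid minus the convex set $\{y>\beta(x)\}$. Apply Theorem 2.1. ∎

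The next lemma is a flatness statement for curves. It places no bound on the length of the arc.

**Lemma 2.3.** *Let $\Delta\ge1$ be an integer, and let $\gamma$ be a $C^2$ function on $J=[x_1,x_2]$ with $|\gamma''|\le\Delta^{-3}$. Let $p,q$ be coprime integers with $1\le q\le\Delta$ and $|q\gamma'(x_1)-p|\le1/\Delta$. Put $\ell(x)=q\gamma(x)-px$. Then one of the following holds.*

*(a) $|\ell(x)-\ell(x_1)|<6$ for all $x\in J$.*

*(b) $x_2-x_1>\Delta$, and there is an integer point $(x,y)$ with $x\in J$, $|y-\gamma(x)|\le3/\Delta$ and $|qy-px-\ell(x_1)|\le6$.*

*Proof.* We have $|\ell'(x_1)|\le1/\Delta$ and $|\ell''|\le\Delta^{-2}$. Suppose that (a) fails, and let $x_3$ be the first point with $|\ell(x_3)-\ell(x_1)|=6$. Within distance $\Delta$ of $x_1$ the function $\ell$ moves by at most $3/2$, so $x_3-x_1>\Delta$.

Let $x\in[x_1,x_3]$. Let $x'$ be the last zero of $\ell'$ in $[x_1,x]$, or $x'=x_1$ if there is none. Since $\ell$ is monotone on $[x',x]$,
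$$\ell'(x)^2=\ell'(x')^2+2\int_{x'}^x\ell'\ell''\le\Delta^{-2}+2\Delta^{-2}|\ell(x)-\ell(x')|\le25\Delta^{-2}.$$

Choose an integer $k$ between $\ell(x_1)$ and $\ell(x_3)$ at distance at least $5/2$ from both, and choose $\xi\in[x_1,x_3]$ with $\ell(\xi)=k$. Then $\xi$ has distance at least $\Delta/2$ from $x_1$ and $x_3$. The line $qy-px=k$ contains an integer point with $|x-\xi|\le q/2$. For this point $x\in[x_1,x_3]$ and
$$|y-\gamma(x)|=|\ell(\xi)-\ell(x)|/q\le 5/(2\Delta).\qquad∎$$

If $\gamma'(x_1)$ is definable, suitable $p,q$ can be found in polynomial time. Approximate $\gamma'(x_1)$ by a rational number to within $1/(\Delta^2(\Delta+1))$, and take its last convergent with denominator at most $\Delta$.

## 3. Minimization along tame valleys

For large $x$, a semialgebraic function $u(x)$ is given by a Puiseux series in $1/x$, which may be differentiated termwise. Let $\operatorname{ord}u$ be the largest exponent of $x$ in this series, with $\operatorname{ord}0=-\infty$.

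For a valley $\gamma$, write
$$f(x,\gamma(x)+z)=\sum_{j=0}^d a_j(x)z^j .$$
Then $a_1=0$, and some $a_j$ with $j\ge2$ is nonzero. The *exponent* of $\gamma$ is $r=2+\operatorname{ord}\gamma''$. It is the largest exponent other than $0$ and $1$ in the series of $\gamma$. Put
$$\theta=1\ \text{ if } r\le-1,\qquad\theta=\max\{0,(2-r)/3\}\ \text{ if }r>-1.$$
For $-1<r<2$, an arc of $\gamma$ over an interval of length $x^\theta$ fits in a parallelogram of vertical thickness about $x^{-\theta}$.

**Definition 3.1.** A valley is *tame* if it is of at least one of the following kinds:

- *straight*: $r\le-1$;
- *rational*: $\gamma=u+O(1)$ for some $u\in\mathbb Q[x]$;
- *steep*: $r>-1$ and $\operatorname{ord}a_j-j\theta\le\operatorname{ord}a_0'+\theta$ for all $j\ge2$.

**Theorem 3.2.** *Fix $d$. If all valleys of $f(x,y)$ and of $f(-x,y)$ are tame, then (1) can be solved in pseudo-polynomial time.*

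*Proof.* If $\dim P\le1$, the problem is univariate. Otherwise we triangulate $P$ and use binary search on the objective value. It then suffices to search the definable set
$$S=\{(x,y)\in P:f(x,y)\le\omega\}$$
for a triangle $P$ and an integer $\omega$. We describe $(H\langle P\rangle)^{O(1)}$ searches in subsets of $S$, and show that one succeeds if $S$ contains an integer point $(x^*,y^*)$.

*Step 1: constants.* The valleys and the functions $\gamma'',a_j,a_0'$ are definable from $f$. Each satisfies a polynomial equation of bounded degree, so their orders lie in a finite set depending only on $d$. For a rational valley, $u$ is unique if we require $u(0)=0$, and its coefficients are definable. So we can determine the kind of each valley, and by (B) the coefficients of $u$ have a common denominator $N=H^{O(1)}$.

By (B) we can compute an integer $K=H^{O(1)}$, $K\ge2$, with the following properties. On $[K,\infty)$ the valleys are $C^2$ and give all strict local minimizers of $f(x,\cdot)$. For a rational valley, $|\gamma-u|\le K$ there. For $X\ge K$ and $x\in[X,2X]$, every valley with $\theta>0$ satisfies
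$$|\gamma''(x)|\le KX^{-3\theta},\tag{2}$$
and every steep valley satisfies, with $\rho=\operatorname{ord}a_0'+\theta$,
$$|a_0'(x)|\ge X^{\rho-\theta}/K,\qquad|a_j(x)|\le KX^{\rho+j\theta}\quad(j\ge2).\tag{3}$$
We choose $K$ to serve for $f(-x,y)$ as well.

*Step 2: reduction to valleys.* Search $S$ on each integer vertical line with $|x|\le K$. The range $x<-K$ is symmetric to $x>K$, so we may assume $x^*>K$. Next search $S_L$ for each line $L$ spanned by a non-vertical edge of $P$.

Let $V$ be the component of $\{y:f(x^*,y)\le\omega\}$ that contains $y^*$. If $\{x^*\}\times V\not\subseteq P$, then $(x^*,y^*)$ lies in one of these sets $S_L$. Otherwise $V$ is compact, and a minimizer of $f(x^*,\cdot)$ on $V$ is a strict local minimizer on $\mathbb R$. We may therefore assume that
$$\{x^*\}\times V\subseteq S\quad\text{and}\quad\gamma(x^*)\in V\ \text{ for some valley }\gamma.$$
We treat every valley by Step 3 or Step 4.

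*Step 3: rational valleys.* The interval $V$ contains an integer $y$ with $|y-\gamma(x^*)|\le1$. Hence $y=u(x^*)+k/N$ for an integer $k$ with $|k|\le N(K+1)$. For each such $k$, the values $x$ with $(x,u(x)+k/N)\in S$ form $O(1)$ intervals. For integer $x$, the integrality of $u(x)+k/N$ depends only on $x\bmod N$. So it suffices to test the first $N$ integers of each interval.

*Step 4: straight and steep valleys.* Consider each of the $O(\langle P\rangle)$ values $X=2^iK$, $i\ge0$, for which $[X,2X]$ meets the projection of $P$. Put
$$\Delta=\max\{1,\lfloor X^\theta/K\rfloor\}\ \ge\ X^\theta/(2K),\qquad T=2dK^3(6K)^d.$$
Let $D$ be the set of $x\in[X,2X]$ such that $a_0(x)\le\omega$ and the component $V(x)$ of $\{y:f(x,y)\le\omega\}$ containing $\gamma(x)$ satisfies $\{x\}\times V(x)\subseteq P$. By (A), the integers of $D$ are covered by $O(1)$ intervals $I=[x^-,x^+]\subseteq D$ with integer endpoints. For some $X$, one of these intervals contains $x^*$. We process all of them as follows.

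Split $I$ at integers into at most $2T$ *short* intervals of length at most $\Delta$ and, if $x^+-x^->2T\Delta$, the *middle* interval $[x^-+T\Delta,\,x^+-T\Delta]$. A straight valley has no middle interval, since then $X\le2K\Delta$.

We claim that
$$(x,\gamma(x)+z)\in S\quad\text{whenever $x$ is in the middle interval and }|z|\le3/\Delta.\tag{4}$$
Indeed, $a_0$ is monotone on $I$ and is at most $\omega$ at both ends. So (3) gives
$$\omega-a_0(x)\ \ge\ \frac{T\Delta X^{\rho-\theta}}{K}\ \ge\ dK(6K)^dX^\rho\ \ge\ \sum_{j\ge2}|a_j(x)|\,(3/\Delta)^j .$$
Thus $[\gamma(x)-3/\Delta,\gamma(x)+3/\Delta]\subseteq V(x)$, and (4) follows from $x\in D$.

If $\Delta=1$, search $S$ on the vertical lines $x=x^-,\dots,x^-+2T$. Either these include all integers of $I$, or the search succeeds by (4).

If $\Delta\ge2$, then $\theta>0$, and (2) gives $|\gamma''|\le\Delta^{-3}$ on $I$. For each short or middle interval $J=[x_1,x_2]$, take $p,q,\ell$ as in Lemma 2.3. Search $S_L$ for the at most $15$ lines
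$$L:\ qy-px=k,\qquad k\in\mathbb Z,\quad|k-\ell(x_1)|\le7.$$
Consider an interval $J$ that contains $x^*$.

- In case (b) of the lemma, $J$ is the middle interval. The integer point of (b) lies in $S$ by (4), and it lies on one of the lines.
- In case (a), consider the vertical segment from $(x^*,\gamma(x^*))$ to $(x^*,y^*)$, which lies in $S$. Along it, $qy-px$ starts within $6$ of $\ell(x_1)$ and ends at an integer. So the segment meets one of the lines $L$, and $(x^*,y^*)\in S_L$.

In both cases a search succeeds. ∎

## 4. Valleys of polynomials of low degree

Let $f$ have degree $d$, and let $\gamma$ be a valley with exponent $r>-1$. If $r<1$, let $sx+e$ consist of the terms of $\gamma$ with exponents $1$ and $0$. If $r>1$, put $s=e=0$. In both cases $\gamma-sx-e\sim cx^r$ with $c\ne0$.

Give $x$ weight $1$ and $z$ weight $r$. Let $w$ be the largest weight of a monomial of
$$\tilde f(x,z)=f(x,sx+e+z)-f(0,e).$$
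Let $F$ be the sum of the terms of weight $w$, and put $\varphi(t)=F(1,t)$. As $x\to\infty$, the polynomial $t\mapsto x^{-w}\tilde f(x,x^rt)$ tends to $\varphi$ coefficientwise. Hence
$$a_0-f(0,e)=(\varphi(c)+o(1))\,x^w,\qquad a_j=\Big(\frac{\varphi^{(j)}(c)}{j!}+o(1)\Big)x^{w-jr}\quad(j\ge1).\tag{5}$$
In particular $\varphi'(c)=0$.

**Lemma 4.1.** *Suppose that $\gamma$ is neither straight nor steep, and write $r=p/q$ in lowest terms with $q\ge1$.*

1. *If $r<1$, then $(y-sx)^4$ divides the leading form of $f$.*
2. *If $r>1$, then $x^4$ divides the leading form of $f$. Moreover, $c$ is a root of $\varphi$ of some multiplicity $m\ge2$, and $(z^q-c^qx^p)^m$ divides $F$. In particular $mp\le d$.*

*Proof.* From $r>-1$ and $\theta\ge(2-r)/3$ we get $r+\theta>0$ and $2r+3\theta>1$. So for $j\ge2$,
$$\operatorname{ord}a_j-j\theta\le w-j(r+\theta)\le w-2r-2\theta<w-1+\theta.\tag{6}$$
If $w\varphi(c)\ne0$, then $\operatorname{ord}a_0'=w-1$ by (5), and $\gamma$ is steep. Hence $w\varphi(c)=0$.

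It follows that $F-\varphi(c)=x^w\big(\varphi(z/x^r)-\varphi(c)\big)$ for $x>0$. This polynomial is nonzero, since $F$ has no constant term. Let $m\ge2$ be the multiplicity of $c$ as a root of $\varphi-\varphi(c)$. The curve $z=cx^r$ has the irreducible equation $G=0$, where $G=z^q-c^qx^p$ for $r>0$ and $G=x^{-p}z^q-c^q$ for $r<0$. Since $G_z\ne0$ on the curve, $G^m$ divides $F-\varphi(c)$.

If $r<1$, then $q\ge2$, so $F$ has a monomial $x^iz^j$ with $j\ge4$. The weight of $x^iz^j$ is $(i+j)-(1-r)j$, so $w\le d-4(1-r)$. Thus every monomial of $\tilde f$ of degree $d$ is divisible by $z^4$.

If $r>1$, then $w>0$, so $\varphi(c)=0$. Also $p\ge2$, so $F$ has a monomial with $i\ge4$. The weight equals $r(i+j)-(r-1)i$, so $w\le rd-4(r-1)$. Thus every monomial of degree $d$ is divisible by $x^4$. ∎

*Proof of Theorem 1.3.* By Lemma 4.1, every valley of $f(\pm x,y)$ is straight or steep. Apply Theorem 3.2. ∎

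**Lemma 4.2.** *If $r\ge2$ is an integer and $c$ is a rational root of $\varphi$ of multiplicity $m\in\{2,3\}$, then $\gamma$ is rational or steep.*

*Proof.* We compute with formal Puiseux series, and $o(1)$ denotes a series of negative order. Let $\mathbb K=\mathbb Q((1/x))$, and write $\varphi'=(t-c)^{m-1}\chi$ with $\chi\in\mathbb Q[t]$ and $\chi(c)\ne0$.

The polynomial $x^{r-w}f_y(x,x^rt)\in\mathbb Q[[1/x]][t]$ reduces to $\varphi'$ modulo $1/x$. By Hensel's lemma it factors as $\Phi_1\Phi_2$, where $\Phi_1$ is monic and reduces to $(t-c)^{m-1}$, and $\Phi_2$ reduces to $\chi$. Since $\gamma/x^r=c+o(1)$, this series is a root of $\Phi_1$. If $m=2$, then $\gamma\in\mathbb K$, so $\gamma$ is rational.

Let $m=3$. Then $\gamma=\mu+\beta$ with $\mu,\beta^2\in\mathbb K$ and $\operatorname{ord}\beta<r$, and
$$f_y(x,y)=\big((y-\mu)^2-\beta^2\big)\,x^{w-3r}\,\Phi_2(y/x^r).$$
If $\beta\in\mathbb K$ or $\operatorname{ord}\beta\le0$, then $\gamma$ is rational. Otherwise let $bx^\nu$ be the leading term of $\beta$. Then $b^2\in\mathbb Q$, $\nu\in\frac12\mathbb Z$ and $\nu\ge\frac12$. Furthermore $b\notin\mathbb Q$ or $\nu\notin\mathbb Z$, since otherwise the binomial series would put $\beta$ in $\mathbb K$.

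Differentiating the last display at $\gamma$, and integrating it from $\mu$ to $\gamma$, we get
$$a_2=(\chi(c)+o(1))\,\beta x^{w-3r},\qquad a_0=f(x,\mu)-\big(\tfrac23\chi(c)+o(1)\big)\beta^3x^{w-3r}.$$
The term $\frac23\chi(c)b^3x^{w-3r+3\nu}$ has an irrational coefficient or a non-integer exponent. So it cannot cancel against $f(x,\mu)\in\mathbb K$. Since $\deg\varphi\ge3$, we have $w\ge3r$, and thus $\operatorname{ord}a_0\ge w-3r+3\nu>0$. Therefore
$$\operatorname{ord}a_0'\ge w-3r+3\nu-1\ge w-3r+\nu\ge\operatorname{ord}a_j\qquad(j\ge2),$$
where we used (5) for $j\ge3$. As $\theta=0$, the valley is steep. ∎

If $\varphi''(c)\ne0$, then $\operatorname{ord}a_2=w-2r$. In that case (6) shows that $\gamma$ fails to be steep exactly when
$$\operatorname{ord}a_0'+\theta<w-2r-2\theta.\tag{7}$$

**Lemma 4.3.** *Let $d\le7$ and $r=3/2$. Then $\gamma$ fails to be steep if and only if $a_0=O(a_2)$. In that case $d\ge6$ and $\varphi''(c)>0$.*

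*Proof.* Here $\theta=1/6$. Suppose that $a_0=O(a_2)$. If $a_0'=0$, then $\gamma$ is not steep. Otherwise $a_2\neq0$ and $\operatorname{ord}a_0'+\theta\le\operatorname{ord}a_2-\frac56<\operatorname{ord}a_2-2\theta$, with the same conclusion.

Suppose that $\gamma$ is not steep. Lemma 4.1 gives $3m\le d$, so $m=2$, $d\ge6$ and $w\ge6$. Thus $\varphi''(c)\ne0$, and it is positive because $a_2\ge0$. The function $x^{-w}\tilde f(x,x^{3/2}t)$ is a polynomial in $x^{-1/2}$ and $t$, and $c$ is a simple root of $\varphi'$. By the implicit function theorem, all exponents of $\gamma$, and hence of $a_0$, lie in $\frac12\mathbb Z$. Inequality (7) reads $\operatorname{ord}a_0'<w-\frac72$. Since $w\in\frac12\mathbb Z$ and $w\ge6$, it follows that $\operatorname{ord}a_0\le w-3=\operatorname{ord}a_2$. ∎

*Proof of Theorem 1.2, part 1.* By Theorem 1.3 we may assume that the leading form has a linear factor of multiplicity at least four. Since $d\le7$, this factor is unique up to scaling, hence rational. Its primitive integer coefficients are at most $H$ in absolute value. After a unimodular substitution, which replaces $H$ by $H^{O(1)}$, the factor is $x$.

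Suppose that a valley of $f(\pm x,y)$ is not tame. By Lemma 4.1, $r>1$ and $mp\le7$. So $r\in\{3/2,2,3\}$ and $m\le3$.

If $r$ is an integer, then $c$ is rational. Otherwise a conjugate $\bar c\neq c$ would also be a multiple root of $\varphi\in\mathbb Z[t]$, and $(z-cx^r)^2(z-\bar cx^r)^2$, of degree at least eight, would divide $F$. Lemma 4.2 now shows that the valley is tame, a contradiction.

So $r=3/2$, and $f$ is of Hall type by Lemma 4.3. For all other $f$, Theorem 3.2 applies. ∎

*Proof of Theorem 1.2, part 3.* The claim for $d\le5$ follows from Lemma 4.3. For sextics, give $x$ and $y$ the weights $1$ and $3/2$. The monomials of weight at most $3$ are the seven listed in the theorem.

We first consider any polynomial
$$f=\lambda g^2+h,\tag{8}$$
where $\lambda>0$, the part of highest weight in $g$ is $y^2-c^2x^3$ with $c\ne0$ real, and $h$ has weight $v<6$. Then $\varphi=\lambda(t^2-c^2)^2$, so $f$ has a valley $\gamma\sim cx^{3/2}$, with $\operatorname{ord}a_2=3$.

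Along $\gamma$ we have $2\lambda gg_y=-h_y$, where $g_y$ has order $3/2$ and $h_y$ has order at most $v-3/2$. If $h=0$, then $a_0=0$. Otherwise $g^2$ has order at most $2v-6<v$ along $\gamma$, so $\operatorname{ord}a_0\le v$. Equality holds if $\deg_yh\le1$, because the monomials $x^i$ and $x^iy$ have distinct weights.

A polynomial of the form in the theorem can be written as in (8) with $v\le3$, after rescaling $g$ and possibly replacing $x$ by $-x$. So it is of Hall type.

Conversely, let $f$ be a sextic of Hall type, in the coordinates of Definition 1.1. By Lemmas 4.1 and 4.3, its part of highest weight is $\lambda(y^2-c^2x^3)^2$ with $\lambda>0$. So $f$ is a quartic in $y$ with constant leading coefficient. Completing the square gives (8) with rational coefficients and $\deg_yh\le1$. The condition $a_0=O(a_2)$ then forces $v\le3$. ∎

For $(x^3-y^2)^2+x^2y$, the leading form is already $x^6$, and only the valleys $\gamma\sim\pm x^{3/2}$ could fail to be tame. They have $\operatorname{ord}a_0=7/2>\operatorname{ord}a_2$, so they are steep. This verifies the example in the introduction.

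## 5. NP-hard polynomials

Fix an instance $(A,B,C)$ of (QC), where we may assume $C\le B$. Let $M\ge20B$ be an integer and put $\epsilon_k=M^{-3^k}$. Write $\|\cdot\|$ for the distance to the nearest integer, and $\nabla\psi(n)=\psi(n+1)-\psi(n)$.

**Lemma 5.1.** *Let $k\ge1$, and let $\psi$ be a real sequence with*
$$|\nabla^k\psi(n)|\le2\epsilon_k\quad(n_1\le n<n_2),\qquad|\nabla^{k-1}\psi(n_2)-\nabla^{k-1}\psi(n_1)|\ge2.$$
*Then $k$ binary searches find $M$ consecutive integers in $[n_1,n_2]$ at which $\|\psi\|\le2/M$.*

*Proof.* Put $u=\nabla^{k-1}\psi$ and $\epsilon=\epsilon_{k-1}$. Consecutive values of $u$ differ by at most $2\epsilon^3$. Choose an integer $b$ such that $b+\frac32\epsilon$ lies between $u(n_1)$ and $u(n_2)$, at distance at least $1/2$ from both. Binary search finds $\bar n$ with $|u(\bar n)-b-\frac32\epsilon|\le2\epsilon^3$.

Within $1/\epsilon$ steps of $\bar n$, this deviation stays at most $2\epsilon^3+2\epsilon^2\le\epsilon/2$. So the interval $[\bar n-1/\epsilon,\bar n+1/\epsilon]$ lies in $[n_1,n_2]$, and $\epsilon\le u-b\le2\epsilon$ on it.

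If $k=1$, then $\epsilon=1/M$ and we are done. Otherwise replace $\psi(n)$ by $\psi(n)-b\binom n{k-1}$, which does not change $\|\psi\|$. The new sequence satisfies the hypotheses for $k-1$ on the smaller interval, and we conclude by induction. ∎

**Lemma 5.2.** *Fix $k\ge3$. Let $\eta$ be a definable $C^k$ function on a compact interval $W$. Suppose that $|\eta^{(k)}|\le\epsilon_k$, and that the values of $\eta^{(k-1)}$ at the ends of $W$ differ by at least $3$. In polynomial time we can find an integer $n_0$ with $[n_0,n_0+C+1]\subseteq W$ such that*
$$\min_{t\in\{1,\dots,C\}}\|\eta(n_0+t)\|\ \begin{cases}\le2/M&\text{if (QC) has a solution,}\\ \ge1/(2B)&\text{otherwise.}\end{cases}$$

*Proof.* Put $\psi(n)=\eta(n)-(n^2-A)/B$, $n_1=\lceil\min W\rceil$ and $n_2=\lfloor\max W\rfloor-k$. Each difference $\nabla^j\eta(n)$ is a value of $\eta^{(j)}$ on $[n,n+j]$. The quadratic term contributes nothing to $\nabla^k\psi$ and a constant to $\nabla^{k-1}\psi$. Since $(2k+2)\epsilon_k\le1$, Lemma 5.1 applies.

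Its $M$ consecutive integers include $n_0,\dots,n_0+C+1$ for some multiple $n_0$ of $B$. For $1\le t\le C$ we obtain $\|\eta(n_0+t)-(t^2-A)/B\|\le2/M$. The claim follows, since $1/B-2/M\ge1/(2B)$. ∎

For a curve of small curvature, we apply this lemma to an inverse function.

**Lemma 5.3.** *Let $0<\delta\le\epsilon_3/400$. Let $\gamma$ be a definable $C^3$ function on $[X,X+\delta^{-2}]$ with*
$$\gamma'(X)\in\mathbb Z,\qquad\delta^3\le\gamma''\le2\delta^3,\qquad|\gamma'''|\le\delta^5.$$
*In polynomial time we can find a subinterval $I$ with integer endpoints and length at most $2B/\delta$ such that*
$$\min_{x\in I\cap\mathbb Z}\|\gamma(x)\|\ \begin{cases}\le2\delta/M&\text{if (QC) has a solution,}\\ \ge\delta/(4B)&\text{otherwise.}\end{cases}\tag{9}$$

*Proof.* Put $\ell(x)=\gamma(x)-\gamma'(X)x$, so that $\|\ell\|=\|\gamma\|$ at integers. The derivative $\ell'$ increases from $0$ to at least $\delta$. Let $J$ be the interval on which $\delta/2\le\ell'\le\delta$, and let $\eta:\ell(J)\to J$ be the inverse of $\ell$. Then
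$$\eta'=\frac1{\ell'},\qquad\eta''=-\frac{\gamma''}{\ell'^3},\qquad\eta'''=\frac{3\gamma''^2}{\ell'^5}-\frac{\gamma'''}{\ell'^4}.$$
So $|\eta'''|\le400\delta\le\epsilon_3$. Also $\eta''\le-8$ at the left end and $\eta''\ge-2$ at the right end.

Take $n_0$ from Lemma 5.2 with $k=3$. Let $I$ be the convex hull of the integers in $[\eta(n_0+\frac12),\eta(n_0+C+\frac12)]$. Since $1/\delta\le\eta'\le2/\delta$, it has length at most $2C/\delta$, and it contains the integer nearest to $\eta(n_0+t)$ for each $t\in\{1,\dots,C\}$. For $x\in I$ and each such $t$,
$$\tfrac\delta2\,|x-\eta(n_0+t)|\le|\ell(x)-n_0-t|\le\delta\,|x-\eta(n_0+t)|.$$
For $x\in I$, the distance $\|\ell(x)\|$ equals the minimum over $t$ of the middle expression. So (9) follows from Lemma 5.2. ∎

**Theorem 5.4.** *Let $f\in\mathbb Z[x,y]$, of any degree, have a valley $\gamma$ with non-integer exponent $r>1$. Suppose that $\gamma$ is not steep and that $\varphi''(c)\ne0$. Then $f$ is NP-hard over rectangles.*

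*Proof.* Reflecting $y$ if necessary, we may assume $c>0$. As before, $\varphi''(c)>0$. Implied constants depend only on $f$. Let $M=\Lambda B$ for a large integer constant $\Lambda$. The number $X$ below is chosen larger than a sufficiently high constant power of $M$, with $\log X=O(\log M)$.

*Step 1: the interval.* We find $\delta\asymp X^{-\theta}$ and an interval $I\subseteq[X,2X]$ with integer endpoints and length at most $2B/\delta$ that satisfies (9).

If $r>2$, then $\theta=0$. Put $\delta=1$ and $k=\lceil r\rceil$. The order of $\gamma^{(k)}$ is negative and the order of $\gamma^{(k-1)}$ is positive. So Lemma 5.2 applies to $\eta=\gamma$ on $[X,2X]$, and we take $I=[n_0+1,n_0+C]$.

If $1<r<2$, then $\gamma'\to\infty$. Choose $X$ so that $\gamma'(X)$ is a suitable integer power of $M$, and put $\delta^3=\frac23\gamma''(X)$. Then $\delta\asymp X^{-\theta}$ with $0<\theta<1/3$, so $\delta^{-2}=o(X)$. On $[X,X+\delta^{-2}]$ we therefore have $\gamma''\sim\frac32\delta^3$ and $\gamma'''=O(\delta^3/X)=o(\delta^5)$. Lemma 5.3 gives $I$.

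*Step 2: the rectangle.* Let
$$P=I\times\big[\lfloor\min\nolimits_I\gamma\rfloor,\ \lceil\max\nolimits_I\gamma\rceil\big],\qquad E=X^{w-2r}\delta^2.$$
The length of $I$ is $O(BX^\theta)=o(X)$. So $y/x^r=c+o(1)$ on $P$, and there $f_{yy}=(\varphi''(c)+o(1))x^{w-2r}$. By Taylor's formula,
$$f(x,y)-a_0(x)\ \asymp\ E\,\Big(\frac{y-\gamma(x)}\delta\Big)^2\qquad\text{on }P.$$
By (7) there is a constant $\nu>0$ such that $a_0$ varies on $I$ by $O(BEX^{-\nu})$. By the choice of $X$, this is at most $E/M^2$.

Let $x_1=\min I$. If (QC) has a solution, then by (9) the minimum of $f$ on $P\cap\mathbb Z^2$ is at most $a_0(x_1)+O(E/M^2)$. Otherwise it is at least $a_0(x_1)+\Omega(E/B^2)-E/M^2$. For large $\Lambda$ these bounds are separated by a definable threshold. By (A), both $P$ and the integer part of the threshold can be computed in polynomial time. ∎

*Proof of Theorem 1.2, part 2.* By Lemma 4.3, the valley in Definition 1.1 satisfies the hypotheses of Theorem 5.4. Undoing the change of variables turns rectangles into parallelograms. ∎

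*Proof of Theorem 1.4.* Let $f=(x^p-y^q)^2$. If $q\nmid p$, the valley $x^{p/q}$ has $a_0=0$ and $\varphi=(1-t^q)^2$, so Theorem 5.4 applies. If $q\mid p$, the real zeros of $f_y$ lie on $y=0$ and $y=\pm x^{p/q}$. So all valleys of $f(\pm x,y)$ are rational, and Theorem 3.2 applies.

For $(x^2-yz)^2$, put $M=20B$, $\delta=\epsilon_3/400$ and $Z=2\delta^{-3}\in\mathbb Z$. Lemma 5.3 applies to $\gamma(x)=x^2/Z$ with $X=0$. The minimum over the integer points of the box $I\times[0,\delta^{-1}]\times\{Z\}$ equals $Z^2\min_{x\in I\cap\mathbb Z}\|\gamma(x)\|^2$, which decides (QC) by (9). ∎

## 6. Open questions

Our classification does not extend to degree eight. The polynomial $(y^2-2x^4)^2$ has the valley $\sqrt2\,x^2$, which is not tame. Its second derivative is constant, so the reduction of Section 5 does not apply either. What is the complexity of minimizing this polynomial over rectangles?

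In three variables we have determined only the least degree of an NP-hard polynomial. Which fixed quartics in three variables are NP-hard?
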